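# Spurious Maxima of Projection Robust Unbalanced Optimal Transport and Self-Decomposable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection robust unbalanced optimal transport (PRUOT) maximizes a nonconcave function over subspaces, and its algorithms aim only at stationary points. We ask when local ascent can be trusted if the two measures differ on a planted subspace and share the same noise in the other coordinates. For noise with independent coordinates we give an exact answer: the objective is free of traps for every planted signal if and only if the noise is self-decomposable in the sense of Lévy. Among sub-Gaussian noises, only the Gaussian qualifies. The result holds for every marginal penalty and includes the projection robust Wasserstein distance. For self-decomposable noise we also describe the stationary points and bound the subspace error of approximate stationary points computed from data. For uniform noise, relaxing the marginal constraints can turn a quadratic objective into one in which nearly every direction lies in a tiny trap.

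## 1 Introduction

The projection robust Wasserstein (PRW) distance compares two distributions along the $k$-dimensional subspace that separates them most (Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2019). Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport by divergence penalties (Liero et al., 2018). Anonymous (n.d.) combines the two in the PRUOT model and adapts two Riemannian algorithms to it, RGAS (Lin et al., 2020) and RBCD (Huang et al., 2021). The main experiment there asks these algorithms to find a planted plane when the other coordinates are uniform noise.

The available theory does not say whether they should succeed. The guarantees for the algorithms concern stationary points, whereas the recovery theorem of Niles-Weed and Rigollet (2019, Theorem 10) concerns the global maximizer. This leads to our question: *for which noise distributions is local ascent safe, whatever the planted signal, and can relaxing the marginals make it less safe?*

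The closest positive result we know is due to Goyal and Shetty (2019). They analyze projection pursuit with an entropy index and Gaussian noise, using monotonicity along the Ornstein–Uhlenbeck flow. Our ascent path rests on the same principle. Spurious optima of entropy indices are known in source separation (Pham and Vrins, 2005). In the comparison of location experiments, one noise is more informative than another exactly when it is a convolution factor of it, so that shrinking a noise need not help (Boll, 1955; Stone, 1961; Torgersen, 1972; Lehmann, 1988). Lemma 7.5 below is a version of that criterion, and our main construction turns its failure into a trap for a quadratic transport cost. We know of no earlier characterization of this kind for PRW or PRUOT.

We make the following contributions.

- For noise with independent coordinates, we prove that PRUOT has no traps for any signal exactly when the noise is self-decomposable. In the unbalanced case, every other such noise produces a trap even between a measure and its own translate.
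- For self-decomposable noise with full support, we show that stationary points gain nothing from their noisy directions. If one signal has a density, every local maximum is global.
- For self-decomposable noise, we bound the subspace error of approximate stationary points of the empirical problem. The bound controls all principal angles. The theorem of Niles-Weed and Rigollet, which does not need self-decomposability, controls the smallest angle of the global maximizer.
- We show that uniform noise can trap nearly every starting direction, and that the independence assumption in our characterization cannot be dropped.

Section 2 recalls PRUOT and self-decomposability, and Section 3 sets up the planted model. Section 4 states the main results, Section 5 treats two examples, and Section 6 concludes. All proofs are in Section 7.

## 2 Projection Robust Unbalanced Optimal Transport

This section fixes notation and recalls the relevant class of noise laws.

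### 2.1 Projection Robust UOT

Let $\mu,\nu$ be finite nonzero measures on $\mathbb R^d$ with finite second moments. For $\tau\in(0,\infty]$, define

$$\mathrm{UOT}(\mu,\nu):=\min_{\pi\ge0}\int\|x-y\|^2d\pi+\tau\mathbf{KL}(\pi_1\|\mu)+\tau\mathbf{KL}(\pi_2\|\nu).\tag{1}$$

Here $\pi_1,\pi_2$ are the marginals of the plan $\pi$, and $\mathbf{KL}(p\mu\|\mu)=\int(p\log p-p+1)\,d\mu$. The divergence is infinite without absolute continuity. For $\tau=\infty$ we assume equal masses and impose $\pi_1=\mu$, $\pi_2=\nu$, so that (1) is the squared Wasserstein distance $\mathcal W^2$.

For any $V\in\mathbb R^{d\times k}$, let $f(\pi,V)$ be the objective in (1) with cost $\|V^T(x-y)\|^2$, and put

$$F(V):=\min_{\pi\ge 0} f(\pi,V)=\mathrm{UOT}(V^T_\#\mu,V^T_\#\nu).\tag{2}$$

The equality is checked in Lemma 7.1. PRUOT maximizes $F$ over the Stiefel manifold $\mathcal M=\{U:U^TU=I_k\}$, and $\tau=\infty$ gives PRW. On $\mathcal M$ the value depends only on $E=\mathrm{span}\,U$. We therefore also write $F(E)$, for subspaces of any dimension, and we denote the orthogonal projection onto $E$ by $P_E$.

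### 2.2 Basics of Self-Decomposable Laws

**Definition 2.1** *(Sato, 1999) The law of a random vector $Z$ is self-decomposable if for every $c\in(0,1)$ there is a random vector $Z_c$, independent of $Z$, such that $cZ+Z_c$ has the law of $Z$.*

The Gaussian, Laplace, gamma, logistic, Student and log-normal laws are examples (Steutel and van Harn, 2004). Products of self-decomposable laws are self-decomposable. Every self-decomposable law is infinitely divisible. Hence its characteristic function has no zeros, and if it is sub-Gaussian then it is Gaussian, possibly degenerate (Sato, 1999, Sections 7, 15 and 26).

## 3 PRUOT with a Planted Subspace

We use the spiked transport model of Niles-Weed and Rigollet (2019), allowing unequal masses. Write $\mathbb R^d=\mathbb R^{k^*}\times\mathbb R^m$ with $m\ge1$, and let $S=\mathbb R^{k^*}\times\{0\}$ be the planted subspace. We take

$$\mu=a\otimes\rho,\qquad \nu=b\otimes\rho.\tag{3}$$

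The *signals* $a,b$ are finite nonzero measures on $S$, and the *noise* $\rho$ is a probability measure on $\mathbb R^m$. All three have finite second moments. We always assume $k^*\le k\le d$. Then $F$ is continuous, and its maximum $F^*:=\mathrm{UOT}(a,b)$ is attained at every $E\supseteq S$ (Lemma 7.1).

**Definition 3.1** *A trap is a nonempty open set $O$ of $k$-dimensional subspaces such that*

$$\max_{\partial O}F<\max_{\overline O}F<F^*.$$

A trap contains a local maximum that is not global, and every strict local maximum that is not global lies in a trap. A continuous ascent path that starts in $O$ above the level $\max_{\partial O}F$ never leaves $O$. Traps survive small uniform perturbations of $F$, such as sampling error.

**Definition 3.2** *A point $U\in\mathcal M$ is stationary if $F(U')\le F(U)+o(\|U'-U\|_F)$ as $U'\to U$ in $\mathcal M$.*

Every local maximum is stationary. For data, we write $\hat f,\hat F$ for the functions in (2) built from two finitely supported measures $\hat\mu,\hat\nu$.

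**Definition 3.3** *(Anonymous, n.d.) A pair $(\pi,U)$ with $U\in\mathcal M$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\mathrm{grad}_U\hat f(\pi,U)\|_F\le\epsilon_1$ and $\hat f(\pi,U)\le\hat F(U)+\epsilon_2$.*

The Riemannian gradient here is $2(I-UU^T)V_\pi U$, with $V_\pi$ as in Table 1.

### 3.1 Quantities

Table 1: Notation for the theorems and proofs.

| Symbol | Definition |
|---|---|
| $N$ | $I-P_S$, the projection onto the noise coordinates |
| $H$ | $U^TNU$, which satisfies $0\preceq H\preceq I$ |
| $V_\pi$ | $\int(x-y)(x-y)^Td\pi$ |
| $\kappa$ | $\min_{v\in\mathbb R^k,\ v^Tv=1}\hat F\big(U(I+vv^T)^{1/2}\big)-\hat F(U)$ |
| $\Delta$ | $\sup\{\lvert\hat F(V)-F(V)\rvert: V^TV\preceq2I_k\}$ |

## 4 The Landscape of PRUOT

We first characterize the safe noise laws and then turn to exact and approximate stationary points.

### 4.1 Traps

**Theorem 4.1** *Fix $\tau\in(0,\infty]$ and a noise law $\rho=\rho_1\otimes\dots\otimes\rho_m$. The following are equivalent.*

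*(i) Every $\rho_i$ is self-decomposable.*

*(ii) $F$ has no trap, for all $k^*\le k$ and all signals.*

*(iii) $F$ has no trap when $k=k^*=2$ and $a,b$ are finitely supported probability measures.*

*If $\tau<\infty$, they are also equivalent to:*

*(iv) $F$ has no trap when $k=k^*=2$, $a$ is a finitely supported probability measure, and $b$ is a translate of $a$.*

*Moreover, (ii) holds for every self-decomposable $\rho$, whether or not it is a product.*

Condition (iv) is special to the unbalanced model. If $\tau=\infty$ and $b$ is the translate of $a$ by $v$, then $F(E)=\|P_Ev\|^2$, which has no trap under any noise.

Together with the facts in Section 2.2, the theorem characterizes the Gaussian law.

**Corollary 4.1** *A noise with independent sub-Gaussian coordinates is free of traps for all signals if and only if it is Gaussian, possibly degenerate.*

### 4.2 Stationary Points

**Theorem 4.2** *Let $\tau\in(0,\infty]$, and let $\rho$ be self-decomposable with support $\mathbb R^m$.*

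*(a) If $U$ is stationary and $E=\mathrm{span}\,U$, then $F(E)=F(E\cap S)$.*

*(b) If $a$ has a Lebesgue density on $S$, then every local maximum of $F$ is global.*

For example, when $k=k^*=1$, every stationary line other than $S$ is a global minimizer.

### 4.3 Approximate Stationary Points

The next bound applies to the output of RGAS, RBCD or any other method, as soon as that output meets Definition 3.3.

**Theorem 4.3** *Let $\tau\in(0,\infty]$ and let $\rho$ be self-decomposable. Let $(\pi,U)$ be $(\epsilon_1,\epsilon_2)$-stationary with $\kappa>0$, and let $\Lambda>0$ be an upper bound for $\|V_\pi\|_{\mathrm{op}}$. Then*

$$\|NU\|_F\le\frac{2\epsilon_1+\sqrt{2(k\kappa+2\Lambda)(\epsilon_2+2\Delta)}}{\kappa}.$$

For $k=k^*$, the quantity $\|NU\|_F^2$ is the sum of the squared sines of the principal angles between $\mathrm{span}\,U$ and $S$. The number $\kappa$ is the least increase of the objective when the cost is doubled along one projected direction. Both $\kappa$ and $\|V_\pi\|_{\mathrm{op}}$ are determined by the data and the output, without knowledge of $S$.

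Suppose that $\hat\mu,\hat\nu$ are empirical measures scaled to the masses of $\mu,\nu$. By (4) below, $|\hat F^{1/2}-F^{1/2}|\le\sqrt2\,[\mathcal P_k(\hat\mu,\mu)+\mathcal P_k(\hat\nu,\nu)]$ on the set defining $\Delta$, where $\mathcal P_k$ is the PRW distance. The known PRW sample bounds (Niles-Weed and Rigollet, 2019; Lin et al., 2021) therefore control $\Delta$.

**Remark 4.1** *These results do not give a polynomial running time from a random start, where $\kappa$ may be far smaller than $\Delta$. They are compatible with the statistical query lower bound of Niles-Weed and Rigollet (2019).*

## 5 Examples

We examine two bounded noise laws, neither of which is self-decomposable.

### 5.1 Hypercube noise

Uniform noise is the noise of the fragmented hypercube benchmark. It can defeat local ascent even when $k=1$.

**Theorem 5.1** *Let $\tau<\infty$, $k=k^*=1$, and let $\rho$ be uniform on $[-1,1]^m$. For every $\epsilon\in(0,1)$ there are a finitely supported probability measure $a$ and a translate $b$ of $a$ with the following property. With probability at least $1-\epsilon$, a uniformly random line $E$ lies in a trap $O$ of angular diameter at most $\epsilon$, and*

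$$\max_{\partial O}F<F(E)\le\max_{\overline O}F\le\epsilon F^*.$$

For the same pair of measures, the balanced objective is a quadratic form whose only local maximum is $S$. These traps are thus created entirely by relaxing the marginals.

### 5.2 Dependent noise

Let $B$ be a standard real Brownian motion and define

$$Z=\int_0^\infty e^{-t+iB_t}\,dt\in\mathbb C=\mathbb R^2.$$

This functional was studied by Gredat et al. (2011). It satisfies $|Z|\le1$. It is not constant, because its mean is $2/3$ and it is close to $1$ with positive probability. Hence it is not self-decomposable.

**Theorem 5.2** *If $\rho$ is the law of $Z$, then $F$ has no trap, for all $\tau\in(0,\infty]$, all $k^*\le k$ and all signals.*

## 6 Conclusion

For noise with independent coordinates, self-decomposability is exactly the condition under which no planted signal gives PRUOT a trap. It also turns approximate stationarity into a recovery guarantee. Without it, unbalancing can create traps where the balanced problem has none.

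Our results concern the objective without entropic regularization. We have not classified the safe dependent noise laws or the laws that are safe for $k=1$ alone. We also do not decide whether the particular signal of the fragmented hypercube has a trap.

## References

Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

C. Boll. *Comparison of experiments in the infinite case and the use of invariance in establishing sufficiency*. PhD thesis, Stanford University, 1955.

N. Goyal and A. Shetty. Non-Gaussian component analysis using entropy methods. In *ACM Symposium on Theory of Computing*, 2019. arXiv:1807.04936.

D. Gredat, I. Dornic, and J.-M. Luck. On an imaginary exponential functional of Brownian motion. *Journal of Physics A*, 44:175003, 2011.

M. Huang, S. Ma, and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. In *ICML*, 2021.

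K. Le, H. Nguyen, Q. Nguyen, T. Pham, H. Bui, and N. Ho. On robust optimal transport: Computational complexity and barycenter computation. In *NeurIPS*, 2021.

E. L. Lehmann. Comparing location experiments. *Annals of Statistics*, 16(2):521–533, 1988.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211(3):969–1117, 2018.

T. Lin, C. Fan, N. Ho, M. Cuturi, and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. In *NeurIPS*, 2020.

T. Lin, Z. Zheng, E. Chen, M. Cuturi, and M. I. Jordan. On projection robust optimal transport: Sample complexity and model misspecification. In *AISTATS*, 2021.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In *ICML*, 2019.

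D.-T. Pham and F. Vrins. Local minima of information-theoretic criteria in blind source separation. *IEEE Signal Processing Letters*, 12(11), 2005.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

M. Stone. Non-equivalent comparisons of experiments and their use for experiments involving location parameters. *Annals of Mathematical Statistics*, 32, 1961.

E. N. Torgersen. Comparison of translation experiments. *Annals of Mathematical Statistics*, 43(5):1383–1399, 1972.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## 7 Proofs

### 7.1 Basic Properties of UOT

The facts in this subsection are standard or are direct consequences of standard facts. We prove the forms that we need.

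**Proposition 7.1** *(Liero et al., 2018, Sections 3 and 7.8; Villani, 2009, for $\tau=\infty$) The minimum in (1) is attained, $\mathrm{UOT}$ is jointly convex, and $\mathrm{UOT}^{1/2}$ is a metric.*

For measures of equal mass we have $\mathrm{UOT}\le\mathcal W^2$. Hence, if $\mu',\nu'$ have the masses of $\mu,\nu$, then

$$\big|\mathrm{UOT}(\mu,\nu)^{1/2}-\mathrm{UOT}(\mu',\nu')^{1/2}\big|\le\mathcal W(\mu,\mu')+\mathcal W(\nu,\nu').\tag{4}$$

In particular $F$ is continuous, and it changes uniformly little on $\mathcal M$ when the signals change little in $\mathcal W$.

**Lemma 7.1** *(a) $\mathrm{UOT}$ does not increase if both measures are convolved with the same probability measure or pushed forward by the same linear contraction.*

*(b) The equality in (2) holds. The map $M\mapsto F(UM^{1/2})$ is concave and nondecreasing on positive definite matrices.*

*(c) In model (3), $F(E)=F^*$ if $E\supseteq S$. If $\pi^*$ is optimal for $(a,b)$, then for every $E$,*

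$$F(E)\le F^*-\int\mathrm{dist}(x-y,E)^2\,d\pi^*.\tag{5}$$

**Proof:** (a) Apply the same random shift, or the contraction, to both points of a plan. The cost does not increase, and by data processing neither do the divergences.

(b) Pushing a plan forward by $V^T$ preserves the cost and does not increase the divergences. Conversely, a plan between the projected measures lifts through the conditional laws of $\mu$ and $\nu$, with the same cost and divergences. Finally, $F(UM^{1/2})$ is a minimum of nondecreasing affine functions of $M$.

(c) The projections of $\mu,\nu$ on $E$ are those of $a,b$ convolved with a common law. Apply (a) and use the projection of $\pi^*$ as a plan to get (5). If $E\supseteq S$, then (a) also gives $F(E)\ge F(S)=F^*$. ■

Put $\chi(t)=\tau(1-e^{-t/\tau})$, and $\chi(t)=t$ if $\tau=\infty$. Call a pair of Borel functions $(\varphi,\psi)$ *admissible* if two conditions hold. First, $\chi(\varphi)\in L^1(\mu)$ and $\chi(\psi)\in L^1(\nu)$. Second, there are sets $X,Y$ of full $\mu$- and $\nu$-measure on which the functions are finite and

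$$\varphi(x)+\psi(y)\le\|x-y\|^2\quad\text{for all }(x,y)\in X\times Y.\tag{6}$$

The *value* of the pair is $\int\chi(\varphi)\,d\mu+\int\chi(\psi)\,d\nu$.

**Lemma 7.2** *Every admissible pair has value at most $\mathrm{UOT}(\mu,\nu)$. If $\pi$ is optimal, its marginals are equivalent to $\mu$ and $\nu$, and some admissible pair has value $\mathrm{UOT}(\mu,\nu)$ and gives equality in (6) $\pi$-almost everywhere.*

**Proof:** For $\tau=\infty$ this is Kantorovich duality (Villani, 2009, Theorem 5.10). Let $\tau<\infty$. The first claim follows by integrating $\chi(\varphi)\le p\varphi+\tau(p\log p-p+1)$ and its analogue for $\psi$, where $p,q$ are the marginal densities of a plan.

Now let $\pi$ be optimal, with marginal densities $p,q$. For a bounded Borel set $A$, the right derivative at $t=0$ of the objective along $\pi+t\mathbf 1_A\,\mu\otimes\nu$ is

$$\int_A\big(\|x-y\|^2+\tau\log p(x)+\tau\log q(y)\big)\,d\mu\,d\nu\in[-\infty,\infty),$$

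by convexity and monotone convergence. This must be nonnegative. Hence $p,q>0$ almost everywhere, and $\varphi=-\tau\log p$, $\psi=-\tau\log q$ satisfy the inequality in (6) $\mu\otimes\nu$-almost everywhere.

Let $X$ be the set of $x$ for which $(x,\varphi(x))$ lies in the support of $(\mathrm{id},\varphi)_\#\mu$, and define $Y$ likewise. The closed set $\{(x,s,y,t):s+t\le\|x-y\|^2\}$ has full product measure, so it contains the product of the two supports. This proves (6).

Differentiating the objective along $t\pi$ at $t=1$ gives $\int(\|x-y\|^2-\varphi-\psi)\,d\pi=0$. So equality holds $\pi$-almost everywhere. The objective then equals $\tau\int(1-p)\,d\mu+\tau\int(1-q)\,d\nu$, which is the value of the pair. ■

For $\tau<\infty$ and measures of masses $\alpha,\beta$, put $\Gamma(\mu,\nu)=\tau(\alpha+\beta)-\mathrm{UOT}(\mu,\nu)$. Let $D$ be the infimum of the objective (1) for $(\mu/\alpha,\nu/\beta)$ over *probability* plans. This is the robust transport cost studied by Le et al. (2021).

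**Lemma 7.3** *(a) $\Gamma(\mu,\nu)=2\tau\sqrt{\alpha\beta}\,e^{-D/2\tau}$. In particular, multiplying the signals by positive constants does not change the traps.*

*(b) $\Gamma$ is nondecreasing and subadditive in each argument.*

*(c) $\Gamma(\mu,\nu*\delta_v)\to0$ as $\|v\|\to\infty$.*

**Proof:** (a) Among plans of mass $t$, the infimum of the objective is $tD+\tau[t\log(t^2/\alpha\beta)-2t+\alpha+\beta]$. Minimize over $t$.

(b) We have

$$\Gamma(\mu,\nu)=\max_\pi\int\big(2\tau-\|x-y\|^2-\tau\log p(x)-\tau\log q(y)\big)\,d\pi.$$

Enlarging $\mu$ lowers $p$, which gives monotonicity. If $\mu=\mu^1+\mu^2$, split an optimal plan into the parts $\frac{d\mu^i}{d\mu}(x)\,\pi$. The $i$-th part has first marginal $p\mu^i$ and second marginal at most $q\nu$. It therefore contributes at most $\Gamma(\mu^i,\nu)$. The second argument is symmetric.

(c) Split each measure into a compactly supported part and a part of small mass. Apply (b) and then (a), noting that $D$ is at least the squared distance between the supports. ■

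### 7.2 An Ascent Path

For $U\in\mathcal M$ and $r\in[0,1)$, shrink the noise coordinates of $U$ and orthonormalize:

$$U_r:=(I-rN)\,U\,Q_r^{-1/2},\qquad Q_r:=U^T(I-rN)^2U=I-(2r-r^2)H.$$

**Lemma 7.4** *If $\rho$ is self-decomposable, then*

$$F(U_r)\ge F\big(U(I+rH)^{1/2}\big)\ge F(U).\tag{7}$$

*Consequently $F$ has no trap.*

**Proof:** Use Definition 2.1 with $c=1-r$. For any $V$, the images of $\mu,\nu$ under $V^T$ are their images under $((I-rN)V)^T$, convolved with the law of $V^T(0,Z_c)$. Lemma 7.1(a) gives $F(V)\le F((I-rN)V)$. Take $V=UQ_r^{-1/2}$. Since $Q_r^{-1}\succeq I+rH$, Lemma 7.1(b) yields (7).

Suppose that $O$ is a trap. Subspaces with $P_SE=S$ are dense, because $k\ge k^*$. Choose such an $E\in O$ with $F(E)>\max_{\partial O}F$. By (7), the path $E_r=(I-rN)E$ never meets $\partial O$, so it stays in $O$.

For each $x\in\mathbb R^{k^*}$ there is $z$ with $(x,z)\in E$, and then $(x,(1-r)z)\in E_r$. So every limit point of $E_r$ as $r\to1$ contains $S$. Hence $\max_{\overline O}F=F^*$, a contradiction. ■

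### 7.3 Construction of Traps

We first find a signed measure whose total variation drops when the noise is shrunk. We then encode total variation as a transport cost between two nearby layers. Finally, we force the projection to keep the direction that separates the layers.

We write $\|\sigma\|_{TV}$ for the mass of $|\sigma|$. Let $Z_1\sim\rho_1$, and let $\rho_1^t$ be the law of $tZ_1$.

**Lemma 7.5** *If $\rho_1$ is not self-decomposable, there are $c\in(0,1)$ and a compactly supported signed measure $\sigma$ on $\mathbb R$ with $\|\sigma\|_{TV}=1$ and*

$$v_c:=\|\sigma*\rho_1^c\|_{TV}<\|\sigma*\rho_1\|_{TV}=:v_1.$$

**Proof:** Assume instead that $\|\sigma*\rho_1\|_{TV}\le\|\sigma*\rho_1^c\|_{TV}$ for all $c\in(0,1)$ and all compactly supported $\sigma$. Let $g(\xi)=\mathbb Ee^{i\xi Z_1}$, and put $g_c(\xi)=g(\xi)/g(c\xi)$ where this is defined.

Fix $c$. Let $\xi_1,\dots,\xi_n$ be integer multiples of one real number, with $g(c(\xi_j-\xi_l))\ne0$ for all $j,l$. We claim that the matrix $[g_c(\xi_j-\xi_l)]$ is positive semidefinite. For $z\in\mathbb C^n$, the function

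$$w(x)=\sum_{j,l}z_j\bar z_l\,\frac{e^{-i(\xi_j-\xi_l)x}}{g(c(\xi_j-\xi_l))}$$

is real and periodic, and

$$(w*\rho_1^c)(x)=\Big|\sum_jz_je^{-i\xi_jx}\Big|^2\ge0,\qquad(w*\rho_1)(0)=\sum_{j,l}z_j\bar z_l\,g_c(\xi_j-\xi_l).$$

Take $\sigma_L=w\mathbf 1_{[-L,L]}\,dx$. For $t\in(0,1]$, the density of $\sigma_L*\rho_1^t$ differs from $(w*\rho_1^t)\mathbf 1_{[-L,L]}$ by at most $2\|w\|_\infty\mathbb E|Z_1|$ in $L^1$. Divide the assumed inequality by $2L$ and let $L\to\infty$. With "mean" denoting the average over a period, we get

$$\mathrm{mean}\,|w*\rho_1|\le\mathrm{mean}\,(w*\rho_1^c)=\mathrm{mean}\,w=\mathrm{mean}\,(w*\rho_1).$$

The continuous periodic function $w*\rho_1$ is therefore nonnegative. Evaluating it at $0$ proves the claim.

Suppose that $g$ has a zero, and let $\xi_0$ be its smallest positive zero. The claim applies to the points $0,\xi_0/2,\xi_0$. The resulting matrix has determinant $1-2|g_c(\xi_0/2)|^2$, which tends to $-1$ as $c\to1$. This is impossible, so $g$ has no zero.

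Each $g_c$ is thus continuous, with $g_c(0)=1$. It is positive definite on the rationals, and hence on $\mathbb R$. By Bochner's theorem it is a characteristic function. The identity $g(\xi)=g(c\xi)g_c(\xi)$ then shows that $\rho_1$ is self-decomposable, a contradiction. ■

Now take $k=k^*=2$, and let $e=e_2$ be the second signal direction. With the Jordan decomposition $\sigma=\sigma_+-\sigma_-$ and a height $\ell>0$, define the probability measures

$$a^\circ=\sigma_+\otimes\delta_0+\sigma_-\otimes\delta_\ell,\qquad b^\circ=\sigma_-\otimes\delta_0+\sigma_+\otimes\delta_\ell.$$

Let $F^\circ$ be their objective at the given $\tau$, and let $W^\circ$ be their objective at $\tau=\infty$.

For a unit vector $u=(u_0,0,u_1,\dots,u_m)$, let $\lambda_\pm$ be the image of $\sigma_\pm\otimes\rho$ under $(x,z)\mapsto u_0x+\sum_iu_iz_i$. Put $T(u)=\|\lambda_+-\lambda_-\|_{TV}$.

**Lemma 7.6** *For $E=\mathrm{span}(u,e)$,*

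$$W^\circ(E)\le\ell^2T(u),\qquad\liminf_{\ell\to0}\ell^{-2}F^\circ(E)\ge T(u).$$

**Proof:** The projected measures are $\lambda_+\otimes\delta_0+\lambda_-\otimes\delta_\ell$ and $\lambda_-\otimes\delta_0+\lambda_+\otimes\delta_\ell$. Leave $\lambda_+\wedge\lambda_-$ in place on both layers. Move $(\lambda_+-\lambda_-)_+$ up and $(\lambda_+-\lambda_-)_-$ down. This coupling costs $\ell^2T(u)$.

For the lower bound, let $w:\mathbb R\to[-1,1]$ be $C$-Lipschitz. Put $\zeta(x,0)=w(x)/2$ and $\zeta(x,\ell)=-w(x)/2$, and consider

$$\varphi=\ell^2\zeta,\qquad\psi=-\ell^2\zeta-C^2\ell^4/16.$$

Across layers, $\varphi+\psi\le\ell^2$. Within a layer, $\varphi+\psi\le C\ell^2|x-y|/2-C^2\ell^4/16\le|x-y|^2$. So the pair is admissible. Since $\chi(t)=t+O(t^2)$, its value is $\ell^2\int w\,d(\lambda_+-\lambda_-)+O(\ell^4)$. Apply Lemma 7.2, let $\ell\to0$, and take the supremum over $w$. ■

Put $\omega(E)=\|e-P_Ee\|^2$.

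**Lemma 7.7** *For every $R>0$ there are compactly supported signals, with objective $F_R$, and a constant $C_R$ such that*

$$F_R(E)=C_R+F^\circ(E)\quad\text{if }e\in E,$$

$$F_R(E)\le C_R+W^\circ(E)-(R^2-2R\ell)\,\omega(E)\quad\text{for all }E.$$

**Proof:** Define

$$a_R=\exp\!\Big(\frac{R^2-2R\langle x,e\rangle}{\tau}\Big)a^\circ,\qquad b_R=\Big[\exp\!\Big(\frac{2R\langle y,e\rangle}{\tau}\Big)b^\circ\Big]*\delta_{Re},$$

where the exponentials equal $1$ if $\tau=\infty$. The map $(x,y)\mapsto(x,y+Re)$ sends plans $\pi$ for the old pair bijectively to plans $\pi_R$ for the new pair.

If $\tau<\infty$, the exponential weights change the sum of the two penalties by

$$C_R-\int\big(R^2-2R\langle e,x-y\rangle\big)\,d\pi,$$

where $C_R$ is $\tau$ times the change in the sum of the two masses. If $\tau=\infty$, this integral is the same for all couplings, and we let $C_R$ be its value. Let $U$ be an orthonormal basis of $E$. Expanding $\|P_E(x-y-Re)\|^2$ gives, in both cases,

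$$f_R(\pi_R,U)=C_R+f^\circ(\pi,U)+\int\big(2R\langle e-P_Ee,x-y\rangle-R^2\omega(E)\big)\,d\pi.$$

If $e\in E$, the last integral vanishes, which proves the first claim.

For general $E$, take a coupling $\pi$ that attains $W^\circ(E)$. The means of $a^\circ\otimes\rho$ and $b^\circ\otimes\rho$ differ by $te$ with $|t|\le\ell$. The last integral is then $(2Rt-R^2)\,\omega(E)$, which proves the second claim. ■

**Proof of Theorem 4.1:** Lemma 7.4 gives (i)⇒(ii) and the last sentence of the theorem. The implications (ii)⇒(iii)⇒(iv) are immediate. It remains to construct traps when one factor, say $\rho_1$, is not self-decomposable. Take $c$ and $\sigma$ from Lemma 7.5.

*Step 1: a barrier.* If $\omega(E)<1$, then $E\cap e^\perp$ is a line that depends continuously on $E$. Let $u$ be a unit vector spanning it, and define the open set

$$O=\{E:\ \omega(E)<1/2,\ u_0\ne0,\ u_1/u_0>c\}.$$

Since $c>0$, we have $S\notin\overline O$.

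Let $E\in\partial O$ contain $e$. Then either $u_0=0$ or $u_1/u_0=c$. In the first case, $T(u)=|\sigma(\mathbb R)|\le v_c$. In the second case, independence of the noise coordinates gives

$$T(u)=\Big\|\sigma*\rho_1^c*\mathrm{law}\Big(\sum_{i\ge2}u_iZ_i/u_0\Big)\Big\|_{TV}\le v_c.$$

Lemma 7.6 therefore shows that $W^\circ\le\ell^2v_c$ on $\partial O\cap\{\omega=0\}$.

The plane $E_0=\mathrm{span}(e_1+e_3,e)$ lies in $O$ and has $T(u)=v_1>v_c$. By Lemma 7.6 we can fix $\ell$ with $F^\circ(E_0)>\ell^2v_c$. Since $\partial O$ is compact and $W^\circ,\omega$ are continuous,

$$\limsup_{R\to\infty}\ \max_{\partial O}\big[W^\circ-(R^2-2R\ell)\,\omega\big]\le\ell^2v_c.$$

For large $R$, Lemma 7.7 thus provides signals whose objective satisfies

$$\max_{\partial O}F<F(E_0).\tag{8}$$

*Step 2: finite support and a unique maximizer.* Normalize the signals to probability measures, using Lemma 7.3(a) if $\tau<\infty$. By (4), inequality (8) persists when we replace them by sufficiently close finitely supported measures $a,b$.

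Choose these with at least two atoms each, and with atoms $x_i,y_j$ in general position, so that any two of the vectors $x_i-y_j$ are linearly independent. By Lemma 7.2, an optimal plan charges at least two pairs, so its displacements span $S$. By (5), $S$ is then the only maximizer of $F$. As $S\notin\overline O$, the set $O$ is a trap, and (iii) fails.

*Step 3: translates.* Let $\tau<\infty$ and put

$$a'=a+b*\delta_{-Le},\qquad b'=a'*\delta_{Le}=a*\delta_{Le}+b.$$

Write $\Gamma(E)$ and $\Gamma'(E)$ for the values of $\Gamma$ on the projected measures of the old and new models. The two objectives are $2\tau-\Gamma(E)$ and $4\tau-\Gamma'(E)$.

Monotonicity in Lemma 7.3(b) gives $\Gamma'(E)\ge\Gamma(E)$ for all $E$. Subadditivity bounds $\Gamma'(E)$ by $\Gamma(E)$ plus three cross terms. If $e\in E$, these terms tend to zero as $L\to\infty$, by Lemma 7.3(c).

The new objective is therefore at most $F+2\tau$ everywhere, and it tends to $F+2\tau$ at $E_0$ and at $S$. So $O$ remains a trap for large $L$. Dividing $a'$ and $b'$ by $2$ shows that (iv) fails. ■

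### 7.4 Stationary Points

We write $E\ominus G$ for $E\cap G^\perp$.

**Proof of Theorem 4.2(a):** By Lemma 7.1(b), the function $\Psi(r)=F(U(I+rH)^{1/2})$ is concave and nondecreasing on $[0,\infty)$. Since $\|U_r-U\|_F=O(r)$, stationarity and (7) give $\Psi(r)\le\Psi(0)+o(r)$. Hence $\Psi$ is constant.

A plan that is optimal for $\Psi(1)$ is then optimal for $\Psi(0)$, and its projected displacements lie in $\ker H$. Under $U$, this kernel corresponds to $G=E\cap S$. Put $K=E\ominus G$, and write points of $E$ as $(g,y)\in G\times K$. We have found an optimal plan between the projections of $\mu,\nu$ on $E$ that does not change the coordinate $y$.

The map $P_K:S^\perp\to K$ is onto, because a vector of $K$ orthogonal to its image lies in $K\cap S=\{0\}$. So the projection of the noise on $K$ has full support. Under either measure, the conditional law of $y$ given $g$ is a convolution with this projected noise. It therefore has full support too.

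Take the pair $(\varphi,\psi)$ and the sets $X,Y$ that Lemma 7.2 gives for this plan. Disintegrating the plan yields a set $X'\subseteq X$ of full measure such that every $(g,y)\in X'$ has a partner $(g',y)\in Y$ with equality in (6). For $(g,y)$ and $(g,\tilde y)$ in $X'$, it follows that

$$\varphi(g,\tilde y)\le\|g-g'\|^2+\|y-\tilde y\|^2-\psi(g',y)=\varphi(g,y)+\|y-\tilde y\|^2.$$

The same holds with $y$ and $\tilde y$ exchanged.

For almost every $g$, the section $X'_g$ has full conditional measure, so it is dense in $K$. The function $\varphi(g,\cdot)$ extends from this section to all of $K$ with increments bounded by $\|y-\tilde y\|^2$. The extension has zero derivative, so it is a constant $\bar\varphi(g)$. This constant is measurable in $g$, being the conditional mean of $\varphi$. In the same way, $\psi$ equals a function $\bar\psi(g')$ on dense sections of full conditional measure.

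Taking $y$ and $y'$ arbitrarily close in (6) gives $\bar\varphi(g)+\bar\psi(g')\le\|g-g'\|^2$. So $(\bar\varphi,\bar\psi)$ is admissible for the projections on $G$, and its value is $F(E)$. Thus $F(G)\ge F(E)$. The reverse inequality is Lemma 7.1(a). ■

**Proof of Theorem 4.2(b):** Let $E$ be a local maximizer and put $G=E\cap S$. By part (a), it suffices to prove $F^*\le F(G)$.

*Step 1: the plan on $G$.* The optimal plan $\gamma$ between the projections of $a,b$ on $G$ is unique, and under it $g'$ is a function of $g$. This is trivial if $G=\{0\}$, and otherwise it is Brenier's argument, which we recall.

By Lemma 7.2, each optimal plan is concentrated on a cyclically monotone set. Such a set lies in the subdifferential of a convex function, which has at most one element at Lebesgue-almost every point (Rockafellar, 1970, Theorems 24.8 and 25.5). The first marginal has a density, so the plan is induced by a map. Two optimal plans have the same marginals, by strict convexity of $\mathbf{KL}$ if $\tau<\infty$. Their average is also induced by a map, so they coincide.

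*Step 2: an identity.* Let $a_g$ and $b_{g'}$ be the conditional laws of the $(S\ominus G)$-component of the signals, given the $G$-component. In this proof, hats denote characteristic functions. Suppose that $E'\supseteq G$ satisfies $F(E')=F(G)$. We claim that

$$\int w(g')\,\hat a_g(\eta)\,d\gamma=\int w(g')\,\hat b_{g'}(\eta)\,d\gamma\tag{9}$$

for all bounded Borel $w$ and all $\eta\in P_S(E'\ominus G)$.

Let $\pi$ be optimal on $E'$, and write its two points as $(g,y)$ and $(g',y')$. The projection of $\pi$ on $G$ has no larger objective, so it is $\gamma$, and neither the cost nor a penalty strictly decreases. Hence $y=y'$ almost everywhere. By the equality case of Jensen's inequality, the marginal densities of $\pi$ depend only on $g$ and $g'$ respectively. (For $\tau=\infty$ they equal $1$.)

Let $\xi\in E'\ominus G$. We compute $\int w(g')e^{i\langle\xi,y\rangle}d\pi$ twice: from the first marginal, using that $g'$ is a function of $g$, and from the second, using $y=y'$. This gives (9) for $\eta=P_S\xi$, with both sides multiplied by $\hat\rho(N\xi)$. That factor is nonzero by Section 2.2, which proves the claim.

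*Step 3: all frequencies.* We show that (9) holds for every $\eta\in S\ominus G$. If $P_SE=S$, take $E'=E$.

Otherwise $E$ contains a unit vector $z\in S^\perp$, because $k\ge k^*$. For small $t>0$, the subspace

$$E'=(E\cap z^\perp)+\mathbb R(z+t\eta)$$

has dimension $k$, contains $G$, and is close to $E$. Local maximality gives $F(G)\le F(E')\le F(E)=F(G)$. The vector $\xi=z/t+\eta$ lies in $E'\ominus G$ and has $P_S\xi=\eta$, so Step 2 applies.

Finally, consider the plan $\gamma(dg,dg')\,a_g(dy)\,\delta_y(dy')$ on $S\times S$. Its first marginal is $\gamma_1(dg)\,a_g(dy)$. By (9), its second marginal is $\gamma_2(dg')\,b_{g'}(dy')$. It therefore has the same cost and penalties as $\gamma$, and $F^*\le F(G)$. ■

**Proof of Theorem 4.3:** All quantities in the statement are unchanged when $U$ is multiplied on the right by an orthogonal matrix. So assume $H=\mathrm{diag}(h_1,\dots,h_k)$. Put $s=\|NU\|_F$, so that $s^2=\sum_jh_j\le k$, and choose

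$$r=\frac{\kappa}{k\kappa+2\Lambda}<\frac1k.$$

Let $u_j$ be the columns of $U$. Then

$$(I-rN)u_j=(1-rh_j)u_j-r(Nu_j-h_ju_j).$$

The vector $Nu_j-h_ju_j$ is orthogonal to $\mathrm{span}\,U$ and has squared norm $h_j(1-h_j)$. Also $\|(I-rN)u_j\|^2\ge1-h_j$. The $j$-th column of $U_r$ therefore has the form $\alpha_ju_j+n_j$, with $0\le\alpha_j\le1$, $n_j\perp\mathrm{span}\,U$ and $\|n_j\|^2\le r^2h_j$. Since $V_\pi\succeq0$,

$$\hat f(\pi,U_r)-\hat f(\pi,U)\le\sum_j\big(2\alpha_jn_j^TV_\pi u_j+\Lambda\|n_j\|^2\big)\le\epsilon_1rs+\Lambda r^2s^2.\tag{10}$$

The matrix $I+rH$ is the convex combination of $I$ and the matrices $I+e_je_j^T$ with weights $1-rs^2$ and $rh_j$. Using concavity, then (7), then (10), we obtain

$$\begin{aligned}\hat F(U)+\kappa rs^2&\le\hat F\big(U(I+rH)^{1/2}\big)\le\hat F(U_r)+2\Delta\\&\le\hat F(U)+\epsilon_2+2\Delta+\epsilon_1rs+\Lambda r^2s^2.\end{aligned}$$

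As $\Lambda r\le\kappa/2$, this gives

$$s^2\le\frac{2\epsilon_1}{\kappa}\,s+\frac{2(\epsilon_2+2\Delta)}{\kappa r}.$$

For $A,B\ge0$, the inequality $s^2\le As+B$ implies $s\le A+\sqrt B$. This is the stated bound. ■

### 7.5 The Examples

**Proof of Theorem 5.1:** For $h\in(0,1)$ and an integer $L\ge1$, let $a$ be uniform on $\{2h,4h,\dots,2Lh\}$ and let $b=a*\delta_h$. The supports are at distance $h$, so Lemma 7.3(a) gives

$$F^*\ge2\tau\big(1-e^{-h^2/2\tau}\big).\tag{11}$$

Parametrize the line through a unit vector $u=(u_0,\dots,u_m)$ with $u_0\ne0$ by $t_i=u_i/u_0$. The walls $\{t_i=jh\}$, $j\in\mathbb Z\setminus\{0\}$, cut this chart into open boxes with sides at most $2h$. The map from $t$ to the line is $1$-Lipschitz for the angle, so each box has angular diameter at most $2h\sqrt m$.

*Upper bound.* The diagonal plan with marginals $\mu'\wedge\nu'$ shows that $\mathrm{UOT}(\mu',\nu')\le\tau\|\mu'-\nu'\|_{TV}$ for any two measures. Convolving $a$ and $b$ with the uniform law on $[0,2h]$ gives uniform laws on two intervals of length $2Lh$, offset by $h$. Their difference has total variation $1/L$. The same bound holds for the uniform law on any interval of length $2jh$ with $j\ge1$ an integer, since it has the former law as a convolution factor. Further convolution and rescaling preserve the bound.

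If $|t_i|\ge h$, the law of $t_iZ_i$ is a mixture of such a uniform law and a remainder of weight

$$\theta_i=1-\frac{h\lfloor|t_i|/h\rfloor}{|t_i|}\le\frac h{|t_i|}.$$

For the remainder, the two projected measures are translates by at most $h$. Joint convexity gives

$$F(u)\le\tau/L+\theta_ih^2.\tag{12}$$

In particular, $F\le\tau/L$ on all walls.

*Lower bound.* Let $w(x)=\cos(\pi x/(hu_0))$, with Lipschitz constant $C=\pi/(h|u_0|)$. Its integrals against the two projected measures are $\vartheta$ and $-\vartheta$, where

$$\vartheta=\prod_{i=1}^m\frac{\sin(\pi t_i/h)}{\pi t_i/h}$$

and a factor is read as $1$ when $t_i=0$. Off the walls, $\vartheta\ne0$.

For real $\lambda$, the pair $(\lambda w,\ -\lambda w-\lambda^2C^2/4)$ is admissible. Its value is $2\lambda\vartheta+O(\lambda^2)$ as $\lambda\to0$, uniformly in $L$. By Lemma 7.2, $\underline F(u):=\inf_LF(u)$ is positive off the walls.

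*Choice of parameters.* Choose $h$ so small that three conditions hold:

- $2h\sqrt m\le\epsilon$;
- the event $|t_1|<2\sqrt h$ has probability at most $\epsilon/2$;
- $2h^{5/2}$ is at most $\epsilon$ times the right side of (11).

Then choose $L$ so large that $\tau/L\le h^{5/2}$ and the event $\underline F(u)\le\tau/L$ has probability at most $\epsilon/2$.

Outside these two events and a null set, the line $E$ lies in a box $O$ with $\max_{\partial O}F\le\tau/L<F(E)$. On $\overline O$ we have $|t_1|\ge\sqrt h$, so (12) gives $F\le2h^{5/2}\le\epsilon F^*$ there. ■

**Proof of Theorem 5.2:** Suppose that $O$ is a trap. As in Lemma 7.4, choose $E=\mathrm{span}\,U\in O$ with $P_SE=S$ and $F(E)>\max_{\partial O}F$. Let $U_S$ and $U_N$ be the signal and noise rows of $U$. Let $A_t$ be the real $2\times2$ matrix of multiplication by $e^{-t+iB_t}$, and put

$$V_t=\begin{pmatrix}U_S\\A_t^TU_N\end{pmatrix},\qquad E_t=\mathrm{span}\,V_t.$$

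Then $0\prec V_t^TV_t=U_S^TU_S+e^{-2t}U_N^TU_N\preceq I$. So $E_t$ is a continuous path of $k$-dimensional subspaces, and $F(V_t)\le F(E_t)$ by Lemma 7.1(a).

Each unit vector of $S$ is within $Ce^{-t}$ of $E_t$, for a deterministic constant $C$. By compactness and continuity, $F(E_t)\to F^*$ uniformly over Brownian paths. The exit time $\zeta$ of $E_t$ from $O$ is therefore a bounded stopping time, and $E_\zeta\in\partial O$.

By the strong Markov property, $Z=J+A_\zeta Z'$, where $J=\int_0^\zeta e^{-t+iB_t}dt$ and $Z'\sim\rho$ is independent of the path up to time $\zeta$. Hence $(U^T_\#\mu,U^T_\#\nu)$ is the average, over stopped paths, of the pairs $((V_\zeta^T)_\#\mu,(V_\zeta^T)_\#\nu)$ with both members translated by $U_N^TJ$.

An optimal admissible pair for the averaged measures is admissible for almost every one of these pairs, and its value is linear in the measures. Lemma 7.2 and translation invariance give

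$$F(E)\le\mathbb E\,F(V_\zeta)\le\mathbb E\,F(E_\zeta)\le\max_{\partial O}F,$$

a contradiction. ■
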